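# A SHORT PROOF OF THE NULL LIMIT LAW FOR MULTIPLE DISCRIMINANT RATIOS

Claude

*Autonomous unpublished manuscript*

This note concerns the limit theorem behind the probability plots of Wachter (1976). The limit formula comes from work of Mallows and Wachter, and a full proof appeared in Wachter (1980). We contribute a short elementary proof in the original setting: normal data, the null hypothesis, and dimension and degrees of freedom growing in proportion. Its one probabilistic estimate is obtained by turning two coordinate axes through 45°. We state the theorem, compare the known approaches, give the proof, and close with its scope and limitations.

In the statistical problem, p variables are measured on several groups of observations, and between-group scatter is compared with total scatter. The comparison yields p roots in [0,1], the discriminant ratios. Even when the groups do not differ these roots spread out, and a probability plot needs to know how. The spread is recorded by the empirical measure, which puts mass 1/p at each root.

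\* \* \*

We write $Z^*$ for the transpose of $Z$, and $x_+$ for $\max(x,0)$.

**Theorem 1:** Suppose

1. $Z$ is a $p(n)$ by $n$ matrix with independent normal columns, of mean zero and common nonsingular covariance matrix.
2. $J$ is a fixed $n$ by $n$ orthogonal projection of rank $m(n)$.
3. $K_n$ is the empirical measure of the $p$ roots $x$, counted with multiplicity, of $\det(ZJZ^*-xZZ^*)=0$.
4. $p/n\to\beta$ and $m/n\to\mu$, with $\beta$ and $\mu$ in $(0,1)$.

Then, in the topology of weak convergence, $K_n$ converges in probability, and so in distribution, to a fixed probability measure $K$. This measure consists of the density

$$\frac{\sqrt{(y-A^2)(B^2-y)}}{2\pi\beta\,y(1-y)}\qquad\text{on }[A^2,B^2],$$

where

$$A=\sqrt{\mu-\mu\beta}-\sqrt{\beta-\mu\beta},\qquad B=\sqrt{\mu-\mu\beta}+\sqrt{\beta-\mu\beta},$$

together with masses $(\beta-\mu)_+/\beta$ at 0 and $(\beta+\mu-1)_+/\beta$ at 1.

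The 1976 statement takes $\beta\le\mu$. There is then no mass at 0, so it makes no difference whether we count all the roots or only the positive ones. That statement omits the mass at 1, which is needed when $\beta+\mu>1$, because at least $p+m-n$ roots equal 1. Both atoms appear in Wachter (1980). The boundary case $\beta=0$, where the density formula has no meaning, is treated after the proof.

Wachter identified the hard point as showing that the limit is not random. He handled it by conditioning and by appeal to uniform limit theorems for other random matrices. Later proofs rest on other preparations. One route uses asymptotic freeness and the law of a product of two free projections; see Collins (2005), Aubrun (2021), and, for a treatment by moments, Kunisky (2023). A second begins with the joint density of the roots, as in Bykhovskaya & Gorin (2024). A third passes from that density to a tridiagonal matrix model, as in Dette & Nagel (2009) and Trinh (2016).

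Closest to ours is the method of rank-one changes in a resolvent, which goes back to Marchenko & Pastur (1967). Yaskov (2015) gives a short version for sample covariance matrices, with one extra column and a separate martingale argument for concentration. Debbah et al. (2003) supply a "trace lemma" for quadratic forms in a column of a random unitary matrix. Peacock, Collings & Honig (2005) combine such a lemma with rank-one changes and trace identities like ours to treat general sums and products. They remove each column in turn, control the errors uniformly over the columns, and quote a uniqueness theorem for a system of complex equations.

We shorten this method in three places. The trace lemma becomes a consequence of the 45° rotation, with no conditioning and no Gaussian or Haar moments to compute. Only one column is examined, as a member of two overlapping blocks. Finally, we work on the real line, where the random transform itself nearly solves a quadratic with just one positive root. That fact shows at once that the limit exists and that it is not random. No result of random matrix theory is assumed.

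\* \* \*

**Lemma:** Let $M$ be a bounded random symmetric $d$ by $d$ matrix such that $Q^*MQ$ has the law of $M$ for every fixed orthogonal $Q$. Then for each $i$,

$$E\Big(M_{ii}-\frac{\operatorname{tr}M}{d}\Big)^2\le\frac4d\,E\sum_j M_{ij}^2 .$$

In particular, the left side is at most $4/d$ if $M$ has operator norm at most 1.

*Proof.* For $j\ne i$, let $Q$ rotate the $(i,j)$ coordinate plane through 45°. The $(i,j)$ entry of $Q^*MQ$ is $(M_{jj}-M_{ii})/2$, so $E(M_{ii}-M_{jj})^2=4EM_{ij}^2$. Now $M_{ii}-\operatorname{tr}M/d$ is the average over all $j$ of $M_{ii}-M_{jj}$, and the square of an average is at most the average of the squares. ∎

*Proof of Theorem 1.* Take $n$ large enough that $p,m<n$. For every fixed orthogonal $Q$, the matrix $ZQ$ has the law of $Z$. We may therefore assume that $J$ projects onto the first $m$ coordinates. The matrix $U=(ZZ^*)^{-1/2}Z$ is defined almost surely, it satisfies $UU^*=I$, and $UQ$ has the law of $U$. The roots are the eigenvalues of $T=UJU^*$, and they lie in $[0,1]$.

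*Step 1: one column in two blocks.* Let $V$ consist of the first $m+1$ columns of $U$, and $W$ of the last $n-m$. These blocks share one column $u$, and

$$VV^*=T+uu^*,\qquad WW^*=I-T .$$

Fix an integer $t\ge1$ and put

$$R=(T+tI)^{-1},\qquad S=(T+uu^*+tI)^{-1},$$

$$a=u^*Su,\qquad b=u^*Ru,\qquad s=\frac{\operatorname{tr}R}{p}=\int\frac{dK_n(y)}{y+t}.$$

Each of $V,W,u,R,S$ has norm at most 1, and $a,b,s$ lie in $[0,1]$. The identity $R-S=Ruu^*S$ gives

$$b-a=ab,\qquad |\operatorname{tr}R-\operatorname{tr}S|\le1. \tag{1}$$

Replacing $V$ by $VQ$, with $Q$ orthogonal of order $m+1$, preserves the law of $V$. It also leaves $S$ unchanged, since $S$ is a function of $VV^*$. So the Lemma applies to $V^*SV$. Likewise it applies to $W^*RW$, since $R$ is a function of $WW^*$. The first of these matrices has $a$ on its diagonal and the second has $b$. Their traces are

$$\operatorname{tr}(SVV^*)=p-t\operatorname{tr}S,\qquad \operatorname{tr}(RWW^*)=(1+t)\operatorname{tr}R-p .$$

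Write $\approx$ when the difference of two sides tends to zero in probability. The Lemma, Chebyshev's inequality, and the trace bound in (1) give

$$a\approx\frac{\beta}{\mu}\,(1-ts),\qquad b\approx\frac{\beta}{1-\mu}\,\big((1+t)s-1\big). \tag{2}$$

*Step 2: the limit is fixed.* All these quantities are bounded, so we may substitute (2) into $b-a-ab=0$. After multiplication by $\mu(1-\mu)/\beta$ the result is

$$\beta t(1+t)s^2+hs-(1-\beta)\approx0,\qquad\text{where } h=\mu-\beta+(1-2\beta)t. \tag{3}$$

This quadratic has a positive leading coefficient and a negative constant term. It therefore factors as $\beta t(1+t)(s-\sigma)(s+\tau)$, with constants $\sigma,\tau>0$. Since $s+\tau\ge\tau$, we conclude that

$$s\approx\sigma=\frac{\sqrt{D(t)}-h}{2\beta t(1+t)},\qquad\text{where } D(t)=h^2+4\beta(1-\beta)t(1+t). \tag{4}$$

*Step 3: the limit matches $K$.* We check that $\sigma=\int dK(y)/(y+t)$. Note that $A^2<B^2\le1$, the last by the Cauchy–Schwarz inequality, and that $AB=\mu-\beta$. With $c=(A^2+B^2)/2=\mu+\beta-2\mu\beta$, expansion gives the polynomial identity

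$$D(t)=t^2+2ct+(\mu-\beta)^2=(t+A^2)(t+B^2).$$

In particular $(1-A^2)(1-B^2)=D(-1)=(\beta+\mu-1)^2$.

We use the elementary integral

$$\frac1\pi\int_{-r}^{r}\frac{\sqrt{r^2-x^2}}{q\pm x}\,dx=q-\sqrt{q^2-r^2}\qquad(q\ge r>0).$$

(Putting $\pm x=r\cos\theta$ turns the left side into the mean over $[0,\pi]$ of $q-r\cos\theta-(q^2-r^2)/(q+r\cos\theta)$. For $q>r$ the mean of $1/(q+r\cos\theta)$ is $1/\sqrt{q^2-r^2}$.) Let $w(y)=\pi^{-1}\sqrt{(y-A^2)(B^2-y)}$ on $[A^2,B^2]$. Taking $x=y-c$ and $r=(B^2-A^2)/2$, we obtain

$$\int\frac{w\,dy}{y}=c-|\beta-\mu|,\qquad \int\frac{w\,dy}{1-y}=1-c-|\beta+\mu-1|,\qquad \int\frac{w\,dy}{y+t}=t+c-\sqrt{D(t)}.$$

The density in the theorem is $w(y)/(2\beta y(1-y))$, and

$$\frac{t(1+t)}{y(1-y)(y+t)}=\frac{1+t}{y}+\frac{t}{1-y}-\frac1{y+t}.$$

Hence the contribution of the density to $2\beta t(1+t)\int dK(y)/(y+t)$ is

$$\sqrt{D(t)}-(1+t)|\beta-\mu|-t|\beta+\mu-1|.$$

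The atoms contribute $2(1+t)(\beta-\mu)_++2t(\beta+\mu-1)_+$. Since $2x_+-|x|=x$, the total is

$$\sqrt{D(t)}+(1+t)(\beta-\mu)+t(\beta+\mu-1)=\sqrt{D(t)}-h,$$

in agreement with (4).

*Step 4: weak convergence.* Consider the continuous functions $f$ on $[0,1]$ for which $\int f\,dK_n\approx\int f\,dK$. They form a linear space, which is closed under uniform limits because $K$ is finite. By Steps 2 and 3 it contains $1/(y+t)$ for $t=1,2,\dots$

Suppose it contains all polynomials of degree less than $k$, a vacuous condition for $k=0$. By polynomial division it contains $ty^k/(y+t)$, and letting $t\to\infty$ shows that it contains $y^k$. So it contains all polynomials and, by Weierstrass's theorem, all continuous functions.

Taking $f=1$ shows that $K$ has mass 1. A basic weak neighborhood of $K$ is specified by finitely many bounded continuous functions, so it contains $K_n$ with probability tending to 1. ∎

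\* \* \*

Two supplements come from the same Lemma. Neither is needed for Theorem 1.

First, if assumption 4 is replaced by $p/n\to0$ and $m/n\to\mu\in[0,1]$, then $K_n$ converges in probability to the unit mass at $\mu$. To see this, apply the Lemma to the rank $p$ projection $P=U^*U$. By symmetry $E\sum_jP_{ij}^2=EP_{ii}=p/n$, so

$$EP_{ii}^2\le\frac{p^2+4p}{n^2},\qquad EP_{ij}^2\le\frac{p}{n(n-1)}\quad(i\ne j).$$

Since $E\operatorname{tr}T=mp/n$ and $\operatorname{tr}T^2=\sum_{i,j\le m}P_{ij}^2$, it follows that

$$E\int(y-m/n)^2\,dK_n(y)\le\frac{p+4}{n}\to0 .$$

Second, under assumptions 1 to 4 the convergence is almost sure, however the matrices for different $n$ are defined on one probability space. In the Lemma let $M$ have norm at most 1. For distinct $i,j,k$ put $X=M_{ij}$ and $Y=M_{ik}$. By invariance $X$, $Y$, and $(X\pm Y)/\sqrt2$ all have the same law, whence $EX^4=3EX^2Y^2$. Summing over $j$ and $k$ gives $(d-1)(d-2)EX^4\le3$. The proof of the Lemma, with fourth powers for squares, now yields

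$$E\Big(M_{ii}-\frac{\operatorname{tr}M}{d}\Big)^4\le\frac{48}{(d-1)(d-2)}.$$

For $d=m+1$ and for $d=n-m$ these bounds are summable in $n$. By the Borel–Cantelli lemma (2) holds with $\approx$ read as almost sure convergence of the difference, and the remaining steps are unchanged.

The case $\beta=\mu=1/2$ illustrates the argument. Here (3) reads $t(1+t)s^2\approx1$, and $K$ has the arcsine density $1/(\pi\sqrt{y(1-y)})$. The roots are the squared cosines of the principal angles between the row space of $Z$ and the range of $J$, so these angles are in the limit uniformly spread over $[0,\pi/2]$. Aubrun (2021) obtains this fact from free probability and asks for a direct proof. For real subspaces the argument above provides one.

Normality entered only through the full rank of $Z$ and the equality in law of $Z$ and $ZQ$, so the proof covers every $Z$ with these two properties. It does not reach data without rotational invariance; for canonical correlations of such data see Yang & Pan (2012). Nor does it locate the largest root or describe the roots under alternative hypotheses. It delivers the null distribution from which the plotting points are computed.

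## REFERENCES

G. AUBRUN (2021). "Principal Angles between Random Subspaces and Polynomials in Two Free Projections," Confluentes Mathematici, 13(2), 3-10.

A. BYKHOVSKAYA & V. GORIN (2024). "Canonical Correlation Analysis: Review," arXiv:2411.15625.

B. COLLINS (2005). "Product of Random Projections, Jacobi Ensembles and Universality Problems Arising from Free Probability," Probab. Theory Related Fields, 133, 315-344.

M. DEBBAH, W. HACHEM, P. LOUBATON & M. DE COURVILLE (2003). "MMSE Analysis of Certain Large Isometric Random Precoded Systems," IEEE Trans. Inform. Theory, 49, 1293-1311.

H. DETTE & J. NAGEL (2009). "Some Asymptotic Properties of the Spectrum of the Jacobi Ensemble," arXiv:0904.4091.

D. KUNISKY (2023). "Generic MANOVA Limit Theorems for Products of Projections," arXiv:2301.09543.

V.A. MARCHENKO & L.A. PASTUR (1967). "Distribution of Eigenvalues for Some Sets of Random Matrices," Math. USSR-Sbornik, 1, 457-483.

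M.J.M. PEACOCK, I.B. COLLINGS & M.L. HONIG (2005). "Eigenvalue Distributions of Sums and Products of Large Random Matrices via Incremental Matrix Expansions," arXiv:cs/0511054.

K.D. TRINH (2016). "On Spectral Measures of Random Jacobi Matrices," arXiv:1601.01146.

K.W. WACHTER (1976). "Probability Plotting of Multiple Discriminant Ratios," Proceedings of the Social Statistics Section, American Statistical Association.

K.W. WACHTER (1980). "The Limiting Empirical Measure of Multiple Discriminant Ratios," Annals of Statistics, 8, 937-957.

Y. YANG & G. PAN (2012). "The Convergence of the Empirical Distribution of Canonical Correlation Coefficients," Electronic Journal of Probability, 17.

P. YASKOV (2015). "A Short Proof of the Marchenko-Pastur Theorem," arXiv:1506.04922.

## ACKNOWLEDGEMENT

The rank-one identity (1) is a form of the Sherman–Morrison formula. The idea of pairing it with a trace lemma for orthonormal columns is taken from Debbah et al. (2003) and Peacock, Collings & Honig (2005). Comparing diagonal with off-diagonal entries by a plane rotation is a familiar device in the theory of the Gaussian orthogonal ensemble. Steps 3 and 4 are standard, and are written out for completeness.
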